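# On the Exact Penalty Threshold of ADMM for Smooth Nonconvex Two-Block Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most global convergence results for the nonconvex Alternating Direction Method of Multipliers (ADMM) require the range of one constraint matrix to contain that of the other. This paper determines the penalty that is needed without this condition. The problem is to minimize $f(x)+g(z)$ subject only to $Ax+Bz=c$. The matrices have full column rank, the objective is bounded below on the feasible set, and both terms have $L$-Lipschitz gradients in the norms induced by $A$ and $B$. If the ranges of $A$ and $B$ differ and $\theta$ is their Friedrichs angle, then ADMM asymptotically reaches the first order necessary conditions on all such problems if and only if its penalty satisfies $\rho>2L/\sin^2\theta$. For equal ranges the condition is $\rho>L$. The lower bounds come from quadratic examples. The matching upper bound makes no assumption on the iterates and rests on an explicit frequency-domain inequality. As an application, the exact threshold of ADMM for smooth consensus problems is found on every connected bipartite network with at least three nodes.

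**Index Terms.** Nonconvex optimization, ADMM, lower bounds, Friedrichs angle, distributed optimization.

## I. Introduction

ADMM solves a linearly coupled problem by minimizing an augmented Lagrangian over one block of variables at a time [2]. For convex problems, its penalty parameter $\rho$ mainly affects the speed. For nonconvex problems, it decides whether the method works.

Magnússon, Weeraddana, Rabbat, and Fischione [1] studied nonconvex ADMM with a general coupling constraint $Ax+Bz=c$. Their general result assumes that the dual iterates converge. They removed this assumption for scalar variables coupled by $x=z$, where both terms have $L$-Lipschitz derivatives and $\rho>L$ [1, Corollary 2]. They also observed that the argument is tied to one dimension.

This paper shows exactly how far a stationarity guarantee of this kind extends. The condition $\rho>L$ remains sufficient in every dimension when $A$ and $B$ have the same range. For every other pair of full-column-rank matrices it is insufficient, and the missing factor is $2/\sin^2\theta$.

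### A. Related Literature

Hong, Luo, and Razaviyayn [3], Li and Pong [4], and Wang, Yin, and Zeng [5] proved convergence for large penalties by bounding each dual step by a primal step. This argument needs $\operatorname{range}A\subseteq\operatorname{range}B$; see [5, Assumption A2]. The closest work to ours is that of Themelis and Patrinos [6]. Under a range inclusion they obtained tight parameter ranges when one term is smooth and the other may be nonsmooth. In the worst case their condition is $\rho>2L$.

Other analyses use different hypotheses. Harwood [7] proved local convergence under second order conditions. Lin, Yang, Chen, and Ma [8] treated composite problems with a nonsmooth last block under a subtransversality condition, for sufficiently large penalties. Convergence is also known for edge-based decentralized ADMM, where $g=0$; see [9, Appendix B]. We know of no earlier exact threshold for two smooth nonconvex terms with non-nested ranges.

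Several of our tools are borrowed:

- The Friedrichs angle is known to govern Douglas–Rachford splitting for two subspaces [10], which is the case $f=g=0$.
- Weighting inequalities over all time lags is the method of Zames and Falb [11]. Such control methods were applied to convex optimization in [12] and to convex ADMM in [13].
- The two-point inequality that we weight is from [14].
- The finite-length argument in Corollary 1 follows the standard Łojasiewicz scheme; see [15], [16].

### B. Notation and Definitions

The Euclidean norm is $\|\cdot\|$, and $\|v\|_S^2=v^{\mathsf T}Sv$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. Complex conjugate transposition is denoted by $^*$. For a sequence $(x_t)$ we write $\Delta_jx_t=x_t-x_{t-j}$, $\Delta=\Delta_1$, and $\|x\|_2^2=\sum_t\|x_t\|^2$. The letter $C$ denotes positive constants that may change between lines.

**Definition 1.** Let $U,V$ be subspaces and $W=U\cap V$. Their *Friedrichs angle* $\theta\in(0,\pi/2]$ is given by $\cos\theta=\|\Pi_U\Pi_V-\Pi_W\|$.

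We use the principal-angle decomposition [17]. The space $U+V$ is an orthogonal sum of *blocks* that are invariant under $\Pi_U$ and $\Pi_V$. Each block has a cosine $\gamma$ and is one of the following:

- a line in $W$, with $\gamma=1$;
- a line in $U\cap V^\perp$ or in $V\cap U^\perp$, with $\gamma=0$;
- a plane spanned by a unit vector of $U$ and a unit vector of $V$ with inner product $\gamma\in(0,\cos\theta]$.

If $U\ne V$, some block has cosine $\gamma_0:=\cos\theta$.

## II. Problem Statement, Related Background, and Contribution of the Paper

### A. Problem Statement

We consider

$$
\underset{x,z}{\text{minimize}}\quad f(x)+g(z)\qquad\text{subject to}\quad Ax+Bz=c. \tag{1}
$$

**Assumption 1.** The matrices $A$ and $B$ have full column rank. Problem (1) is feasible, and its objective is bounded below on the feasible set.

**Assumption 2.** The functions $f,g$ are differentiable, and for some $L>0$ and all arguments,

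$$
\|\nabla f(x)-\nabla f(x')\|_{(A^{\mathsf T}A)^{-1}}\le L\|A(x-x')\|,\qquad
\|\nabla g(z)-\nabla g(z')\|_{(B^{\mathsf T}B)^{-1}}\le L\|B(z-z')\|.
$$

For matrices with orthonormal columns, this is ordinary Lipschitz continuity. In general, Euclidean Lipschitz constants $L_f,L_g$ give Assumption 2 with $L=\max\{L_f/\sigma_{\min}^2(A),\,L_g/\sigma_{\min}^2(B)\}$.

### B. The Alternating Direction Method of Multipliers

Let $\mathcal L_\rho(x,z,y)=f(x)+g(z)+y^{\mathsf T}(Ax+Bz-c)+\frac\rho2\|Ax+Bz-c\|^2$. Starting from $(z_0,y_0)$, ADMM computes

$$
x_{t+1}\in\operatorname*{argmin}_x\mathcal L_\rho(x,z_t,y_t),\quad
z_{t+1}\in\operatorname*{argmin}_z\mathcal L_\rho(x_{t+1},z,y_t),\quad
y_{t+1}=y_t+\rho(Ax_{t+1}+Bz_{t+1}-c).
$$

Both subproblems are strongly convex when $\rho>L$.

The first order necessary (FON) conditions of (1) are $Ax+Bz=c$, $\nabla f(x)+A^{\mathsf T}y=0$, and $\nabla g(z)+B^{\mathsf T}y=0$. The third holds at every iterate with $t\ge1$. We measure the other two by

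$$
r_t=\|Ax_t+Bz_t-c\|,\qquad R_t^2=r_t^2+\rho^{-2}\|\nabla f(x_t)+A^{\mathsf T}y_t\|^2_{(A^{\mathsf T}A)^{-1}}.
$$

### C. Contribution and Structure of the Paper

Let $U=\operatorname{range}A$ and $V=\operatorname{range}B$, with Friedrichs angle $\theta$. Put

$$
\ell=\begin{cases}\tfrac12\sin^2\theta,&U\ne V,\\ 1,&U=V,\end{cases}\qquad\qquad \rho^\star=\frac L\ell .
$$

**Theorem 1.** *Fix full-column-rank matrices $A,B$, a vector $c\in U+V$, and $L,\rho>0$. The following are equivalent.*

1. *For all $f,g$ satisfying Assumptions 1 and 2 and all initial points, ADMM is well defined and every run satisfies $R_t\to0$.*
2. *$\rho>\rho^\star$.*

Section III proves the lower bound. Section IV shows that no other objective in the class gives a larger one. It also shows that $\sum_tR_t^2<\infty$ above the threshold. Section V applies the results to networks.

## III. ADMM at or Below the Threshold

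### A. Algorithm Description in Normal Form

Fix a feasible point $(x^\circ,z^\circ)$. Take $A(x-x^\circ)\in U$ and $-B(z-z^\circ)\in V$ as the new variables $x$ and $z$, and divide $f$, $g$, and $y$ by $\rho$. The constraint becomes $x=z$ and the penalty becomes $1$. The functions $f:U\to\mathbb R$ and $g:V\to\mathbb R$ now have $(L/\rho)$-Lipschitz gradients. We use this form throughout Sections III and IV.

Write $p_t=\nabla f(x_t)\in U$ and $q_t=\nabla g(z_t)\in V$. For $t\ge1$, the updates give

$$
p_t=-\Pi_U(y_t+\Delta z_t),\qquad q_t=\Pi_Vy_t,\qquad \Delta y_t=x_t-z_t. \tag{2}
$$

Thus $R_t^2=\|x_t-z_t\|^2+\|\Pi_U\Delta z_t\|^2$. Taking differences, we get for $t\ge2$

$$
\Delta p_t=\Pi_U(z_t-\Delta^2z_t)-x_t,\qquad \Delta q_t=\Pi_Vx_t-z_t. \tag{3}
$$

### B. Algorithm Properties: The Lower Bound

**Proposition 1.** *Let $0<\rho\le\rho^\star$.*

*i) If $U\neq V$, there are quadratics $f,g$ satisfying Assumptions 1 and 2 with the following properties. The objective is strongly convex on the feasible set, and both subproblems are strongly convex. Nevertheless, $r_t\not\to0$ for every initial point outside a proper affine subspace. If $\rho<\rho^\star$, then $\limsup_t r_t^{1/t}>1$ for these initial points.*

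*ii) If $U=V$, there are quadratics satisfying Assumptions 1 and 2 and a run with $r_t\not\to0$.*

*Proof.* i) Choose $\kappa\in[\ell,1)$ with $\kappa\le L/\rho$, taking $\kappa>\ell$ if $\rho<\rho^\star$. Let $f$ and $g$ be the restrictions to $U$ and $V$ of

$$
v\mapsto\frac\kappa2\left(\|\Pi_Wv\|^2-\|v-\Pi_Wv\|^2\right).
$$

The assumptions and the strong convexity claims are immediate. The iteration is linear and acts separately on each block.

Restrict it to a block with cosine $\gamma_0$, and put $\alpha=1/(1-\kappa)$ and $u_t=z_t+y_t$. For $t\ge1$,

$$
z_t=\alpha\Pi_Vu_t,\qquad x_{t+1}=\alpha\Pi_U(2z_t-u_t),\qquad u_{t+1}=u_t+x_{t+1}-z_t.
$$

Hence $u_{t+1}=Tu_t$, where $T=I-\alpha(\Pi_U+\Pi_V)+2\alpha^2\Pi_U\Pi_V$.

If the block is a line, then $\ell=1/2$ and $T=-\kappa/(1-\kappa)$. If it is a plane, then in the basis of its two unit vectors,

$$
T-I=\begin{pmatrix}2\alpha^2\gamma_0^2-\alpha&(2\alpha^2-\alpha)\gamma_0\\-\alpha\gamma_0&-\alpha\end{pmatrix},
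$$

and therefore

$$
\det(T-I)=\alpha^2\sin^2\theta,\qquad \det T=1+\frac{2\kappa-\sin^2\theta}{(1-\kappa)^2}. \tag{4}
$$

In both cases $T-I$ is invertible and $T$ has an eigenvalue $\mu$ with $|\mu|\ge1$. The inequality is strict if $\kappa>\ell$.

Pairing with a left eigenvector shows that $\inf_t|\mu|^{-t}\|u_t\|>0$ for all $u_1$ outside a proper subspace. The map $(z_0,y_0)\mapsto u_1=y_0+\alpha\Pi_U(z_0-y_0)$ is onto the block, since $\alpha\ne1$. Within the block, $U$ and $V$ meet only at zero, so $\|x_t\|+\|z_t\|\le Cr_t$. From $(T-I)u_t=x_{t+1}-z_t$ we get $\|u_t\|\le C(r_t+r_{t+1})$. This proves i).

ii) Here $L/\rho\ge1$. Take $f=\frac12\|x\|^2$, $g=-\frac12\|z\|^2$, and $y_0=-z_0\ne0$. Whenever $y_t=-z_t$, we have $x_{t+1}=z_t$, the $z$-subproblem is constant, and $y_{t+1}=-z_{t+1}$. Thus $z_t=(-1)^tz_0$ is a run, and it has $r_t=2\|z_0\|$. ∎

**Remark 1.** Matrices with orthonormal columns can have arbitrarily small $\theta$. Hence no penalty depending only on $L$ and on the singular values of $A$ and of $B$ is always sufficient. The example can also be read as a problem with coupling $x=z$ and convex constraints $x\in U$, $z\in V$. So no penalty depending only on $L$ suffices for the coupling $x=z$ once convex constraint sets are allowed.

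## IV. ADMM Above the Threshold

### A. Algorithm Properties

A nonlinear gradient can couple the blocks, so the eigenvalue calculation above does not prove sufficiency. We instead compare each iterate with all earlier and later ones.

For $0<|\omega|\le\pi$, put

$$
\zeta=\frac1{1-e^{-i\omega}}=\frac12+i\tau,\qquad \tau=-\frac12\cot\frac\omega2,\qquad n=|\zeta|^2,\qquad \eta=\zeta-\frac1\zeta .
$$

Then $\zeta^2-\zeta=-n$ and $|\eta|^2=n+2$. On a block with cosine $\gamma$, the Fourier form of (3) is

$$
P=\gamma\eta Z-\zeta X,\qquad Q=\zeta(\gamma X-Z). \tag{5}
$$

**Definition 2.** A *lag symbol* is a function $M(\omega)=\sum_{j\in\mathbb Z\setminus\{0\}}h_j(1-e^{-ij\omega})$ with $h_j\ge0$, $\sum_jj^2h_j<\infty$, and $\inf_\omega n\operatorname{Re}M>0$. Its *drift* is $\sum_jjh_j$.

**Lemma 1.** *There are lag symbols $M_f,M_g$ with the same drift $m>0$ such that*

$$
\operatorname{Re}\big[(\ell X+P)^*M_f(\ell X-P)+(\ell Z+Q)^*M_g(\ell Z-Q)\big]\le0 \tag{6}
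$$

*for every $\omega$, every block cosine $\gamma$, and all $X,Z,P,Q\in\mathbb C$ satisfying (5).*

The lemma is proved in Sections IV-B and IV-C. We first derive its consequences.

Let $\Phi=(f+g)|_W$ be the objective on the feasible set. Put $w_t=\Pi_Wz_t$ and $D_t^2=R_t^2+\|\Delta z_{t+1}\|^2$. Since $\operatorname{dist}(z_t,U)\ge\sin\theta\,\|z_t-w_t\|$, we have

$$
\|x_t-w_t\|+\|z_t-w_t\|\le Cr_t. \tag{7}
$$

**Lemma 2.** *Suppose $\nabla f,\nabla g$ are $\ell'$-Lipschitz, where $0<\ell'<\ell$. There are $C_1,C_2>0$, depending only on $\ell$ and $\ell'$, such that for $1\le t_0<t_1$,*

$$
\sum_{t=t_0}^{t_1-1}D_t^2\le C_1\big[\Phi(w_{t_0})-\Phi(w_{t_1})\big]+C_2\big(R_{t_0}^2+R_{t_1}^2\big). \tag{8}
$$

*Proof.* *1) A quadratic functional.* Let $x,p$ be sequences on $\mathbb Z$ that are eventually constant in both directions, with limits $x_\pm,p_\pm$. For a lag symbol $M$ with weights $h_j$ and drift $m$, define

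$$
S_j(x,p)=\frac12\sum_t\langle p_t+p_{t-j},\Delta_jx_t\rangle=\frac12\sum_t\langle p_t,x_{t+j}-x_{t-j}\rangle,
$$

$$
\mathcal Q_M(x,p)=\sum_jh_j\Big[S_j(x,p)+\frac\ell4\|\Delta_jx\|_2^2-\frac1{4\ell}\|\Delta_jp\|_2^2\Big].
$$

Let $X=\sum_t\Delta x_te^{-i\omega t}$ and $P=\sum_t\Delta p_te^{-i\omega t}$. We claim that

$$
S_j(x,p)=\frac j2\langle p_++p_-,x_+-x_-\rangle-\frac1{2\pi}\int_{-\pi}^{\pi}n\sin(j\omega)\operatorname{Im}(P^*X)\,d\omega .
$$

Both sides are bilinear and odd in $j$, and they agree if either sequence is constant. It thus suffices to take $j>0$ and scalar unit steps, with $x$ jumping $k\in\mathbb Z$ places after $p$. Both sides then equal $\frac12\big(j+\operatorname{sgn}(k)\min\{j,|k|\}\big)$. For the integral, this follows from Fejér's identity $\frac1{2\pi}\int n(1-\cos k\omega)\,d\omega=|k|/2$.

Parseval's identity gives $\|\Delta_jx\|_2^2=\frac1\pi\int n(1-\cos j\omega)\|X\|^2d\omega$. Consequently,

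$$
\mathcal Q_M(x,p)=\frac m2\langle p_++p_-,x_+-x_-\rangle+\frac1{4\pi\ell}\int_{-\pi}^\pi n\operatorname{Re}\big[(\ell X+P)^*M(\ell X-P)\big]d\omega, \tag{9}
$$

$$
\sum_jh_j\|\Delta_jx\|_2^2\ge2\big(\inf_\omega n\operatorname{Re}M\big)\|\Delta x\|_2^2. \tag{10}
$$

*2) A lower bound.* Define $(\bar x_t,\bar z_t)$ to be $(x_t,z_t)$ on $[t_0,t_1]$, to be $(w_{t_0},w_{t_0})$ for $t<t_0$, and to be $(w_{t_1},w_{t_1})$ for $t>t_1$. Put $\bar p_t=\nabla f(\bar x_t)$, $\bar q_t=\nabla g(\bar z_t)$, and

$$
J^2=\|\Delta\bar x\|_2^2+\|\Delta\bar z\|_2^2+\|\Delta\bar p\|_2^2+\|\Delta\bar q\|_2^2 .
$$

A function with $\ell'$-Lipschitz gradient satisfies [14]

$$
f(x)-f(x')\le\tfrac12\langle\nabla f(x)+\nabla f(x'),x-x'\rangle+\tfrac{\ell'}4\|x-x'\|^2-\tfrac1{4\ell'}\|\nabla f(x)-\nabla f(x')\|^2 .
$$

Apply this to $(\bar x_t,\bar x_{t-j})$, and sum over $t$ and then over $j$ with the weights of $M_f$. Do the same for $g$ with $M_g$. The left sides telescope. Using $\ell'<\ell$ and (10), we find $\epsilon>0$ with

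$$
m\big[\Phi(w_{t_1})-\Phi(w_{t_0})\big]+\epsilon J^2\le\mathcal Q_{M_f}(\bar x,\bar p)+\mathcal Q_{M_g}(\bar z,\bar q). \tag{11}
$$

*3) An upper bound.* Extend $y$ from $[t_0,t_1]$ to $\mathbb Z$ by $\Delta\bar y=\bar x-\bar z$. Set $\tilde p=-\Pi_U(\bar y+\Delta\bar z)$ and $\tilde q=\Pi_V\bar y$. These sequences satisfy (2) on all of $\mathbb Z$, so the transforms of their increments satisfy (5) on every block. On a line with $\gamma=0$, the missing coordinates are set to zero.

The vectors $\tilde p_\pm+\tilde q_\pm=(\Pi_V-\Pi_U)\bar y_\pm$ are orthogonal to $W$. Since the drifts are equal, the two boundary terms in (9) cancel. Lemma 1 gives

$$
\mathcal Q_{M_f}(\bar x,\tilde p)+\mathcal Q_{M_g}(\bar z,\tilde q)\le0. \tag{12}
$$

*4) Comparison.* Put $\beta=R_{t_0}+R_{t_1}$. The errors $\bar p-\tilde p$ and $\bar q-\tilde q$ vanish for $t_0<t\le t_1$. For any other $t$, let $t'$ be the nearer of $t_0,t_1$. By (2),

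$$
\bar p_t-\tilde p_t=\nabla f(\bar x_t)-\nabla f(x_{t'})+\Pi_U(\bar y_t-y_{t'}+\Delta\bar z_t-\Delta z_{t'}),
$$

$$
\bar q_t-\tilde q_t=\nabla g(\bar z_t)-\nabla g(z_{t'})-\Pi_V(\bar y_t-y_{t'}).
$$

By (7), both errors are bounded by $C\beta$. They are constant for $t\le t_0-1$ and for $t\ge t_1+2$, so their increments have $\|\cdot\|_2$-norm at most $C\beta$.

Replacing $\bar p$ by $\tilde p$ therefore changes $\|\Delta_j\bar p\|_2^2$ by at most $Cj^2(\beta J+\beta^2)$. In the second expression for $S_j(\bar x,\bar p-\tilde p)$, at most $2|j|+1$ terms are nonzero, and each is bounded by $C|j|\beta J$. The same estimates hold for $q$.

Since $\sum j^2h_j<\infty$, (12) shows that the right side of (11) is at most $C(\beta J+\beta^2)$. Hence

$$
\tfrac\epsilon2J^2\le m\big[\Phi(w_{t_0})-\Phi(w_{t_1})\big]+C\beta^2 .
$$

Finally, (3) gives $\Pi_V(x_t-z_t)=\Delta q_t$ and $\Pi_U(x_t-z_t)=-\Delta p_t-\Pi_U\Delta^2z_t$. Also, $\Pi_U+\Pi_V\succeq(1-\cos\theta)I$ on $U+V$. Thus the left side of (8) is at most $C(J^2+R_{t_0}^2)$, which completes the proof. ∎

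The term $R_{t_1}^2$ in (8) would still allow exponential growth. The next proof excludes this.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $\rho>\rho^\star$. Then, from every initial point and in the normal form,*

$$
\sum_{t\ge1}D_t^2\le C\big(\Phi(w_1)-\inf\Phi+R_1^2\big), \tag{13}
$$

*where $C$ depends only on $\ell$ and $L/\rho$. In particular, $R_t\to0$ and $\min_{1\le i\le t}R_i=o(t^{-1/2})$. Every limit point of $(x_t,z_t)$ satisfies the FON conditions with some multiplier. If $\Phi$ has bounded sublevel sets, then $(x_t,z_t,y_t)$ is bounded.*

*Proof.* We may assume that $\inf\Phi=0$.

Suppose first that $\nabla f$ and $\nabla g$ are bounded. Then $\Pi_W(x_t-z_t)=\Pi_W\Delta q_t$ and $\Pi_W\Delta z_t=-\Pi_W(p_t+q_t)$ are bounded. On a block with $\gamma<1$, (3) reads in coordinates

$$
x_t=\gamma(2z_{t-1}-z_{t-2})+O(1),\qquad z_t=\gamma x_t+O(1).
$$

The roots of $\mu^2-2\gamma^2\mu+\gamma^2$ have modulus $\gamma$, so these coordinates are bounded. Hence $R_t$ is bounded. Now (8) gives $\sum D_t^2<\infty$, so $R_t\to0$. Letting $t_1\to\infty$ in (8) yields (13).

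In the general case, let $\ell'=(L/\rho+\ell)/2$ and fix a horizon $t_1$. Take a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $N\ge1$, set $\phi_N(v)=\phi(N^{-1}\log\|v\|)$, with $\phi_N(0)=1$. Then

$$
\|\nabla\phi_N(v)\|\le\frac C{N\|v\|},\qquad\|\nabla^2\phi_N(v)\|\le\frac C{N\|v\|^2}.
$$

These derivatives vanish for $\|v\|\le1$. For $\|v\|\ge1$ we have $|f(v)|=O(\|v\|^2)$ and $\|\nabla f(v)\|=O(\|v\|)$, and likewise for $g$. By the product rule, the Hessians of $\phi_Nf$ and $\phi_Ng$ have norm at most $L/\rho+O(1/N)$ almost everywhere.

For large $N$, these two functions therefore have bounded, $\ell'$-Lipschitz gradients. Their sum on $W$ is $\phi_N\Phi\ge0$. They also agree with $f,g$ near the first $t_1$ iterates. The subproblems are strongly convex, so these iterates are unchanged. The bounded case gives

$$
\sum_{t=1}^{t_1-1}D_t^2\le C_1\Phi(w_1)+C_2R_1^2,
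$$

with constants independent of $N$ and $t_1$. This proves (13), and the claims on $R_t$ follow.

By (2), $\Pi_Vy_t=\nabla g(z_t)$ and $\Pi_Uy_t=-\nabla f(x_t)+o(1)$. The component of $y_t$ orthogonal to $U+V$ is constant. Thus $y_t$ converges along every subsequence on which $(x_t,z_t)$ does, and the limit satisfies the FON conditions.

Finally, (8) bounds $\Phi(w_t)$ from above. If $\Phi$ has bounded sublevel sets, then $w_t$ is bounded. By (7) and (2), so are all the iterates. ∎

Propositions 1 and 2 give Theorem 1.

**Corollary 1.** *In Proposition 2, suppose also that $(z_t)$ is bounded and that $\Phi$ is real analytic or semialgebraic. Then $(x_t,z_t,y_t)$ converges to a point satisfying the FON conditions.*

*Proof.* From (8) and $R_t\to0$ we get $\limsup\Phi(w_t)\le\liminf\Phi(w_t)$, so $\Phi(w_t)$ has a finite limit $\Phi_\infty$.

The Łojasiewicz inequality [15] states that, on a given compact set, $|\Phi-\Phi_\infty|^\vartheta\le C\|\nabla\Phi\|$ wherever $|\Phi-\Phi_\infty|$ is small enough, for some $\vartheta\in[1/2,1)$. By (2) and (7), $\|\nabla\Phi(w_t)\|\le CR_t$.

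Put $\Sigma_t=\sum_{i\ge t}D_i^2$. Letting $t_1\to\infty$ in (8) gives $\Sigma_t^\vartheta\le CD_t$ for large $t$. As long as $\Sigma_t>0$,

$$
D_t\le C\,\frac{\Sigma_t-\Sigma_{t+1}}{\Sigma_t^\vartheta}\le C\big(\Sigma_t^{1-\vartheta}-\Sigma_{t+1}^{1-\vartheta}\big).
$$

Thus $\sum\|\Delta z_t\|<\infty$, and $z_t$ converges. Convergence of $x_t$ and $y_t$ follows as in Proposition 2. ∎

### B. Construction of the Lag Symbols

Summing a geometric series gives, for $v\ge1/2$,

$$
\frac1{v\pm i\tau}=\frac1{(v+\frac12)^2}\sum_{j\ge1}\Big(\frac{v-\frac12}{v+\frac12}\Big)^{j-1}\big(1-e^{\mp ij\omega}\big). \tag{14}
$$

These weights have drift $\pm1$. For $v=1/2$, only the term $j=1$ is present.

*Proof of Lemma 1 for $U=V$.* Here $\ell=\gamma=1$. Put $\delta=1/\zeta$, and take $M_f=1/(\zeta+1)=\delta/(1+\delta)$ and $M_g=\delta$. By (14) these are lag symbols with drift $1$; indeed $n\operatorname{Re}M_f\ge1/6$ and $n\operatorname{Re}M_g=1/2$. From (5),

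$$
X+P=(1-\delta)(Z-Q),\qquad X-P=(1+\delta)(Z+Q).
$$

The left side of (6) is therefore $(\delta+\delta^*-|\delta|^2)\operatorname{Re}[(Z-Q)^*(Z+Q)]=0$. ∎

From now on $U\ne V$, so $0<\ell\le1/2$ and $\gamma_0^2=1-2\ell$. All decimals below are exact. Define

$$
a=1-1.7\ell-0.2\ell^2,\qquad b=(1-\ell/2)(0.55-0.7\ell),\qquad \chi(v)=\ell v^3-v^2+av+b,
$$

$$
v_f=\sqrt{\tfrac{13}4-\ell^2},\qquad v_g=\tfrac32-\ell,\qquad
M_f=\frac{\chi(i\tau)}{n(\tau^2+v_f^2)},\qquad M_g=\frac{\chi(i\tau)}{n(\tau^2+v_g^2)}. \tag{15}
$$

We have $0.1\le a\le1$ and $0.15\le b\le0.55$. Moreover $a\le2b$, since $2b-a=0.1-0.25\ell+0.9\ell^2>0$.

The example of Proposition 1 with $\kappa=\ell$ gives equality in (6). This dictates the phases and the ratio of the two symbols at its frequency of oscillation. The remaining freedom in (15) is used to make the weights nonnegative while keeping (6) valid for $\gamma=1$.

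**Lemma 3.** *The functions in (15) are lag symbols with drift $\ell$.*

*Proof.* Let $v\in\{v_f,v_g\}$, and let $M$ be the corresponding function. Then $n\operatorname{Re}M=(\tau^2+b)/(\tau^2+v^2)\ge b/v^2$. Partial fractions give

$$
\Big(v^2-\frac14\Big)M=\frac{\chi(-\frac12)}{\frac12+i\tau}+\frac{\chi(\frac12)}{\frac12-i\tau}-\frac{\chi(-v)}{2v(v+i\tau)}-\frac{\chi(v)}{2v(v-i\tau)} .
$$

By (14), the weights decay geometrically, and the drift is $\lim_{|\tau|\to\infty}i\tau M=\ell$.

Put $\varphi(v)=-\chi(-v)/\big(2v(v+\frac12)^2\big)$. The weight $h_1$ is a positive multiple of $\varphi(v)-\varphi(\frac12)$. Thus all weights are nonnegative provided that

$$
\chi(\tfrac12)\ge0,\qquad\chi(v)\le0,\qquad\varphi(v)\ge\varphi(\tfrac12)\ge0 .
$$

*The point $1/2$.* For $0<\ell\le1/2$,

$$
\chi(\tfrac12)=0.8-1.7\ell+0.25\ell^2\ge0.0125,\qquad \varphi(\tfrac12)=0.2+0.25\ell-0.45\ell^2\in[0.2,\,0.235].
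$$

*The point $v_g$.* From $(\ell-0.2)^2(\ell-0.5)\le0$ we get $\ell^3\le0.9\ell^2-0.24\ell+0.02$. Hence

$$
\chi(v_g)=-0.2+1.85\ell-6\ell^2+4.7\ell^3-\ell^4\le-0.106+0.722\ell-1.77\ell^2<0,
$$

because the last quadratic has negative discriminant. Since $1\le v_g\le3/2$ and $\ell+a-b\ge0.45$, we have $-\chi(-v_g)\ge v_g^2+0.45v_g$. Therefore

$$
\varphi(v_g)\ge\frac{v_g+0.45}{2(v_g+\frac12)^2}\ge\frac{1.95}8>0.235 .
$$

*The point $v_f$.* Put

$$
G_1=\ell v_f^2+a=1+1.55\ell-0.2\ell^2-\ell^3,\qquad G_2=v_f^2-b=2.7+0.975\ell-1.35\ell^2 .
$$

Then $\chi(v_f)=v_fG_1-G_2$ and $-\chi(-v_f)=v_fG_1+G_2$. On $[0,1/2]$, $G_1$ is increasing and $G_2$ is concave.

- For $\ell\le0.3$, we have $v_fG_1\le1.81\cdot1.465<2.7\le G_2$.
- For $\ell\ge0.3$, we have $v_fG_1\le1.78\cdot1.6<2.85\le G_2$.

Thus $\chi(v_f)<0$. Finally,

$$
\varphi(v_f)=\frac{G_1+G_2/v_f}{2(v_f+\frac12)^2}\ge\frac{1+1.2\ell+2.7/1.81}{2\cdot2.31^2}\ge0.23+0.11\ell .
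$$

This exceeds $\varphi(\frac12)$, since $0.03-0.14\ell+0.45\ell^2$ has negative discriminant. ∎

### C. The Frequency Inequality

The next lemma completes the proof of Lemma 1.

**Lemma 4.** *The symbols (15) satisfy (6) for all $\gamma\in[0,\gamma_0]\cup\{1\}$.*

*Proof.* *1) Reduction to a scalar inequality.* Define $s\in(0,1/2]$ by $n=(1-s)^2/(2s)$, and put $d=\sqrt{1-2s}$. Then

$$
n+2=\frac{(1+s)^2}{2s},\qquad\tau^2=\frac{d^2(2-s)}{4s}.
$$

By continuity we may assume $s\notin\{\ell,1/2\}$. Set

$$
\psi=\frac{\ell\tau^2-a}{\tau^2+b},\qquad k=\frac{\tau^2+v_f^2}{\tau^2+v_g^2},\qquad\xi=\zeta-i\ell\psi\tau,\qquad\varrho^2=\ell^2(1+\psi^2\tau^2).
$$

Then $M_f$ is a positive multiple of $1-i\psi\tau$, and $M_g=kM_f$. After completing squares, (6) says that the Hermitian form

$$
H=|\xi X-\gamma\eta Z|^2-\varrho^2|X|^2+k\big(|\xi Z-\gamma\zeta X|^2-\varrho^2|Z|^2\big)
$$

is positive semidefinite. With $a_0=|\xi|^2-\varrho^2$, its entries are

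$$
H_{11}=a_0+k\gamma^2n,\qquad H_{22}=ka_0+\gamma^2(n+2),\qquad H_{12}=-\gamma(\xi^*\eta+k\zeta^*\xi).
$$

Let $\sigma=(\zeta-s)/d$. From $\zeta^2-\zeta=-n$ we get $\sigma^2=\zeta\eta$, and so $|\sigma|^2=(1-s^2)/(2s)$. Expanding the determinant gives

$$
\frac{\det H}k=(a_0+\gamma^2|\sigma|^2)^2-4\gamma^2(\operatorname{Re}\xi^*\sigma)^2-\gamma^2\Xi,\qquad
\Xi:=\varrho^2\Big(\frac{n+2}k+kn-2|\sigma|^2\Big).
$$

Put $e=\ell\psi(1-s/2)$. Direct substitution shows that

$$
2sa_0=(1-s)^2-2s\ell^2-2ed^2,\qquad 2s\operatorname{Re}\xi^*\sigma=d(1-e).
$$

Define $\Gamma(\gamma)=2s\big(a_0-2\gamma\operatorname{Re}\xi^*\sigma+\gamma^2|\sigma|^2\big)$. Equivalently,

$$
\Gamma(\gamma)=(1-s^2)(\gamma-d)^2+2d(e-s^2)(\gamma-d)+2s(s^2-\ell^2). \tag{16}
$$

The diagonal of $H$ is nonnegative if $\Gamma(0)\ge0$. Its determinant is nonnegative if

$$
\Gamma(\gamma)\Gamma(-\gamma)\ge4s^2\gamma^2\,\Xi. \tag{17}
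$$

We prove these two inequalities.

*2) The quantity $e$.* Let

$$
G=a+\ell b=\tfrac14(4-\ell)(1-0.9\ell-1.4\ell^2),
$$

$$
E=\frac{4s(\tau^2+b)}{2-s}=d^2+\frac{4sb}{2-s}\ge d^2+b(1-d^2).
$$

Then $\psi=\ell-G/(\tau^2+b)$. It decreases in $s$ and equals $-2\ell/(2-\ell)$ at $s=\ell$. In particular, $\psi$ and $e$ are negative for $s>\ell$.

The difference between $\tau^2$ and its value at $s=\ell$ is $(\ell-s)(1-s\ell)/(2s\ell)$. Expanding about $s=0$ and about $s=\ell$ gives the exact identities

$$
e=\ell^2-s\Lambda_1=-\ell^2+(\ell-s)\Lambda_2,
$$

$$
\Lambda_1=\frac{\ell^2}2+\frac{2\ell G}E,\qquad\Lambda_2=\frac\ell{2-\ell}\Big[\frac{(4-\ell)(1-s\ell)}E-\ell\Big].
$$

Since $E\ge1-2s$, we have $\Lambda_2\le\ell(2-s\ell)/E\le2\ell/E$.

Substitute these identities in (16), with $2s=1-d^2$ and $2\ell=1-\gamma_0^2$. The result is

$$
\Gamma(\gamma_0)=(d-\gamma_0)^2\Big[1+\ell^2+\frac\ell2(d+\gamma_0)^2-\Lambda_2d(d+\gamma_0)\Big], \tag{18}
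$$

$$
\Gamma(\pm1)=(1\mp d)^2\big[1-\ell^2\mp\Lambda_1d(1\pm d)\big]. \tag{19}
$$

Next, $\min\{\ell^2,\gamma_0^2\}\le b$. For $\ell\le0.45$ this holds because the minimum is at most $3-2\sqrt2<0.18\le b$. For $\ell\ge0.45$ it holds because $\gamma_0^2\le0.1$.

The number $2\ell\gamma_0d$ is at most each of $\ell^2d^2+\gamma_0^2$ and $\gamma_0^2d^2+\ell^2$. It follows that

$$
2\ell d(d+\gamma_0)\le(1+\ell^2)d^2+b(1-d^2)\le(1+\ell^2)E .
$$

Thus $\Lambda_2d(d+\gamma_0)\le1+\ell^2$, and (18) gives

$$
\Gamma(\gamma_0)\ge2\ell(s-\ell)^2. \tag{20}
$$

*3) The quantity $\Xi$.* Put $\nu=3-2\ell$, $F_f=2s(\tau^2+v_f^2)$, and $F_g=2s(\tau^2+v_g^2)$. The choice of $v_f,v_g$ gives

$$
(1+s)F_g-(1-s)F_f=2s(s-\ell)(\nu+s).
$$

Therefore

$$
\Xi=2s\varrho^2(s-\ell)^2K,\qquad K=\frac{(\nu+s)^2}{F_fF_g}.
$$

We have $F_fF_g\ge(1+3.5s)(1-s/2)\ge(1+s/2)^2$ and $\nu\ge2$. Hence $K\le\nu^2\le2/\ell$. Since $v_g=\nu/2$ and $v_f^2\ge3$, we also have

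$$
4s^2K\le\frac{(\nu+\frac12)^2}{v_f^2v_g^2}\le\frac{25}{12}.
$$

If $\psi\ge0$, then $2s\psi^2\tau^2\le\ell^2$. If $\psi<0$, then $|\psi\tau|\le a|\tau|/(\tau^2+b)\le a/(2\sqrt b)\le\sqrt b$.

For $s<\ell$, these bounds give $\Xi\le2\ell(\ell-s)^2\max\{2s+\ell^2,\,3.1s\}$. With $u=s/\ell\in(0,1)$, we have $(1-u)^2(2u+\frac12)\le\frac{125}{216}$ and $(1-u)^2u\le\frac4{27}$. Therefore

$$
4s^2\Xi\le6\ell(s-\ell)^2,\qquad \Xi\le1.16\,\ell^4\qquad(s<\ell). \tag{21}
$$

For $s>\ell$, we have $\varrho^2\le\ell^2(1+b)\le\ell^2(1.55-0.7\ell)\le0.6\ell$. Therefore

$$
4s^2\Xi\le\tfrac54\ell(s-\ell)^2,\qquad\Xi\le1.2\,(\tfrac12-\ell)^2\qquad(s>\ell). \tag{22}
$$

*4) The case $0\le\gamma\le\gamma_0$ and $s<\ell$.* Here $\gamma_0<d$ and $\Gamma(d)<0$. Convexity of $\Gamma$ and (20) give

$$
\Gamma(\gamma)\ge\Gamma(\gamma_0)\ge2\ell(s-\ell)^2 .
$$

In particular, $\Gamma(0)\ge0$. Since $e\le\ell^2\le1/4$, we also have $\Gamma(-\gamma)=\Gamma(\gamma)+4\gamma d(1-e)\ge3\gamma^2$. Now (17) follows from (21).

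*5) The case $0\le\gamma\le\gamma_0$ and $s>\ell$.* Here $d<\gamma_0$ and $e<0$. The identity $s(s+\ell)-5\ell(s-\ell)=(s-2\ell)^2+\ell^2$ shows that $\Gamma(d)\ge10\ell(s-\ell)^2$. By (16),

$$
\Gamma(\gamma')\ge\Gamma(d)+\tfrac34(\gamma'-d)^2\qquad\text{for all real }\gamma'\le d. \tag{23}
$$

In particular, $\Gamma(0)\ge0$ and $\Gamma(-\gamma)\ge\frac34\gamma^2$. In view of (22), it remains to prove

$$
\Gamma(\gamma)\ge\tfrac53\ell(s-\ell)^2. \tag{24}
$$

For $\gamma\le d$ this follows from (23). Otherwise write $\gamma=d+u(\gamma_0-d)$ with $u\in[0,1]$. Then

$$
\Gamma(\gamma)=(1-u)^2\Gamma(d)+u^2\Gamma(\gamma_0)+2u(1-u)\big[\Gamma(d)+d(e-s^2)(\gamma_0-d)\big].
$$

By (20) and $10(1-u)^2+2u^2\ge5/3$, the first two terms already give (24). We show that the bracket is nonnegative.

Since $2(s-\ell)=\gamma_0^2-d^2\ge2d(\gamma_0-d)$, the bracket is at least $d(\gamma_0-d)(e+s^2+2\ell s)$. Also, $-e\le2\ell sa/E$. So it suffices to show that $(s+2\ell)E\ge2\ell a$.

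For $s>\ell$, we have $E\ge d^2+4sb/(2-\ell)=1-s(0.9+1.4\ell)$. The function

$$
s\mapsto(s+2\ell)\big(1-s(0.9+1.4\ell)\big)-2\ell a
$$

is concave. At $s=0$ it equals $2\ell(1-a)\ge0$. At $s=1/2$ it equals $0.275-1.25\ell+2\ell^2+0.4\ell^3$, which is positive because its quadratic part has negative discriminant. It is thus nonnegative on $[0,1/2]$, and (24) follows.

*6) The case $\gamma=1$.* Let $\Theta=1-\ell^2-\Lambda_1d(1+d)$. If $\Theta\ge0$, then (19) gives $\Gamma(1)\Gamma(-1)\ge4s^2\cdot\frac34\Theta$. By (21) and (22), it suffices to prove

$$
\Theta\ge\max\{1.55\,\ell^4,\ 1.6\,(\tfrac12-\ell)^2\}. \tag{25}
$$

We have $E\ge0.85d^2+0.15$, and $0.7935d^2-d+0.3165$ has negative discriminant. Hence $d(1+d)\le2.11E$. The function $G$ is concave in $\ell$ on $[0,1/2]$, and its tangent at $0.4$ gives $G\le1.1432-1.922\ell$. Consequently,

$$
\Theta\ge1-2\ell^2-4.22\,\ell G\ge1-4.825\ell+6.11\ell^2 .
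$$

Subtracting $1.6(\frac12-\ell)^2$ from the right side leaves $0.6-3.225\ell+4.51\ell^2$, which has negative discriminant.

Subtracting $1.55\ell^4$ instead leaves a function whose second derivative exceeds $7$ on $[0,1/2]$. At $\ell=0.44$, its value exceeds $0.0018$ and its derivative lies in $(0,0.024)$. It is therefore at least $0.0018-0.024^2/14>0$ on the whole interval. This proves (25) and the lemma. ∎

## V. Application: Consensus over Bipartite Networks

Consider a connected bipartite graph with parts $\mathcal S,\mathcal T$ and at least three nodes. Node $i$ has degree $d_i$ and a private function $f_i$ on a common Euclidean space. The nodes solve

$$
\text{minimize}\quad\sum_{i\in\mathcal S}f_i(x_i)+\sum_{j\in\mathcal T}f_j(z_j)\qquad\text{subject to}\quad x_i=z_j\ \text{ for every edge }(i,j). \tag{26}
$$

ADMM updates the two parts alternately and requires communication only between neighbors, as in [18]. The range inclusion of [5] holds only when $\mathcal S$ is a single node.

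**Corollary 2.** *Let $\lambda_2$ be the second largest eigenvalue of the simple random walk on the graph. Consider all instances of (26) in which $\nabla f_i$ is $Ld_i$-Lipschitz and $\sum_if_i$ is bounded below. ADMM satisfies $R_t\to0$ on all these instances, from all initial points, if and only if*

$$
\rho>\frac{2L}{1-\lambda_2^2}.
$$

*Proof.* The matrices $A^{\mathsf T}A$ and $B^{\mathsf T}B$ are diagonal, with the degrees as entries. Hence Assumption 2 holds.

The nonzero block cosines are the nonzero singular values of the degree-normalized biadjacency matrix. These are the positive eigenvalues of the random walk. By connectedness, $W$ consists of the consensus vectors. Since there are at least three nodes, $U\ne V$ and $\cos\theta=\lambda_2$. Sufficiency follows from Proposition 2.

For necessity we need an example that separates over the nodes. Let $\rho\le\rho^\star$, let $\mathbb B$ be the closed unit ball, and take

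$$
f_i(v)=\rho\ell d_i\Big(\operatorname{dist}(v,\mathbb B)^2-\frac12\|v\|^2\Big).
$$

This function is coercive, and its gradient is $\rho\ell d_i$-Lipschitz, where $\rho\ell\le L$.

Start ADMM in a block with cosine $\gamma_0$. As long as all node variables lie in $\mathbb B$, the run coincides with that of Proposition 1 for $\kappa=\ell$. If the block is a line, then $T=-1$. If it is a plane, then (4) gives $\det T=1$ and $\operatorname{tr}T=2-2\ell/(1-\ell)^2\in(-2,2)$, so $T$ is similar to a rotation. In both cases the powers of $T$ are bounded. A sufficiently small initial point with $u_1\neq0$ therefore keeps all node variables in $\mathbb B$, and its run has $r_t\not\to0$. ∎

For a path with $N\ge3$ nodes, $\lambda_2=\cos(\pi/(N-1))$. The exact threshold is then $2L/\sin^2(\pi/(N-1))$, which grows like $2LN^2/\pi^2$.

## VI. Conclusions

We determined the penalty threshold of ADMM for two $L$-smooth terms coupled through full-column-rank matrices, with objective bounded below on the feasible set. It is $L$ when the two ranges coincide and $2L/\sin^2\theta$ otherwise. Quadratics already defeat the method at the threshold, and no objective in the class does so above it.

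The result uses one smoothness constant for both terms and allows no further constraint sets. We have not determined the exact threshold for two different smoothness constants, nor the best constant in (13).

## References

[1] S. Magnússon, P. C. Weeraddana, M. G. Rabbat, and C. Fischione, "On the convergence of alternating direction Lagrangian methods for nonconvex structured optimization problems," arXiv:1409.8033, 2014.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[3] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, 2016.

[4] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM J. Optim.*, vol. 25, 2015.

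[5] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, vol. 78, 2019.

[6] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

[7] S. M. Harwood, "Analysis of the alternating direction method of multipliers for nonconvex problems," arXiv:1902.07815, 2019.

[8] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[9] G. Mancino-Ball, Y. Xu, and J. Chen, "A decentralized primal-dual framework for non-convex smooth consensus optimization," arXiv:2107.11321, 2021.

[10] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, 2014.

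[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[13] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, "A general analysis of the convergence of ADMM," in *Proc. ICML*, 2015.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, 2017.

[15] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.

[16] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

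[17] P. R. Halmos, "Two subspaces," *Trans. Amer. Math. Soc.*, vol. 144, 1969.

[18] J. F. C. Mota, J. M. F. Xavier, P. M. Q. Aguiar, and M. Püschel, "D-ADMM: A communication-efficient distributed algorithm for separable optimization," *IEEE Trans. Signal Process.*, vol. 61, 2013.
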